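\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
{\theorembodyfont{\upshape}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bta}{\boldsymbol{\tau}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\prooftx}[1]{\medskip\noindent\textbf{Proof of #1.} }
\newcommand{\eop}{\hfill$\square$}

\title{\LARGE\bf Consensus on a fixed signed digraph under time-varying update rates is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agents that follow one fixed signed Laplacian $L$, each at its own time-varying rate. The rates are bounded and bounded away from zero, with bounds that are not fixed in advance. In a cooperative or undirected network such changes of speed cannot destroy consensus. We prove that for signed digraphs no algorithm can decide whether they do. This holds on one fixed signed digraph with 420 nodes, for rational weight balanced Laplacians arbitrarily close to a normal cooperative one, and although every constant choice of the rates gives an eventually exponentially positive system. The same is true in discrete time, for agents that update one at a time, without delays and with bounded waiting times. Hence no effectively enumerable class of certificates, such as semialgebraic Lyapunov norms, is complete for this problem. It also follows that absolute stability of strictly proper Lur'e systems with several independent time-varying scalar nonlinearities, for all sector bounds below a given one, is undecidable.
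\end{abstract}

\section{INTRODUCTION}

A basic virtue of cooperative consensus protocols is that the agents need no common clock. If the weights are nonnegative and the digraph is strongly connected, each agent may speed up or slow down on its own, and agreement is still reached \cite{TBA,Moreau}. Antagonistic links, modeled by the ``repelling'' signed Laplacian \cite{SAB}, remove the maximum principle on which this fact rests.

Fontan, Wang, Hong, Shi and Altafini \cite{Fontan} proposed eventual positivity as a substitute. For a weight balanced Laplacian $L$ they showed that the time-invariant protocol achieves consensus exactly when $-L$ is Eventually Exponentially Positive (EEP). They also showed that switching among EEP systems can diverge. For the time-varying case they gave sufficient conditions of increasing generality: normality, positive semidefiniteness of the symmetric parts, and a quadratic or homogeneous polynomial Common Lyapunov Function (CLF). This leaves open whether a checkable necessary and sufficient condition exists, at least for the kinds of time variation that networks actually undergo.

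We consider one of the mildest kinds. The digraph never changes, and neither do the relative weights that an agent gives to its neighbors. Only the overall rate of each agent varies, so that $\dot{\bv x}=-D(t)L\bv x$ with $D(t)$ positive and diagonal. We call $L$ \emph{rate-robust} if consensus is achieved whenever the rates stay in a compact subinterval of $(0,\infty)$. The paper makes two contributions:
\begin{enumerate}
\item for weight balanced $L$ with positive diagonal and $-L$ EEP, it characterizes rate-robustness through the products of $n$ projections;
\item it proves that rate-robustness is undecidable in this class, even on a fixed signed digraph with $420$ nodes and arbitrarily weak negative links.
\end{enumerate}
The second is the main result. Its Laplacians have a positive semidefinite symmetric part of corank $1$, and every frozen system $-DL$ is EEP.

The closest undecidability results concern unstructured families. Boundedness of matrix products is undecidable \cite{BT}, also in fixed dimension \cite{BC}. Stability of continuous-time switched linear systems is NP-hard \cite{GO}, and their uniform stability was recently shown to be undecidable \cite{CT}. In such families one switch may change the whole system matrix in a coordinated way. In our problem the only data are the entries of one Laplacian, and each rate multiplies a matrix of rank one, independently of the others. A computation must therefore survive every order in which the agents may act.

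Linear systems whose components are updated in an arbitrary order have a long history. With arbitrary delays, $\bv x\mapsto A\bv x$ is stable exactly when $\rho(|A|)<1$ \cite{CM}. Without delays the symmetric case is classical \cite{Ostrowski}, and the general case is the absolute stability problem for desynchronized systems \cite{KKKK}. Kozyakin \cite{Kozyakin} proved that it has no semialgebraic criterion, which does not rule out an algorithm. We rule out an algorithm for the version with bounded waiting times. We do the same for the absolute stability problem of Lur'e \cite{LP} with several time-varying nonlinearities, no feedthrough, and all sector bounds below a given one.

The construction forces the agents to synchronize. In a cooperative network with three cyclically arranged groups, disagreement survives undiminished only if the groups act in turn. Weak negative links inside one group then make the order of its agents matter. The orders that best preserve disagreement solve a minimum feedback arc set problem, which we design to have exactly seven optimal arc sets. These serve as the letters of a word, and the network evaluates an instance of the Post correspondence problem on that word. Every other behavior loses more than the computation can gain. The encoding of words by matrices follows \cite{Paterson,BC}, and the use of a reset letter to turn acceptance into growth comes from \cite{BT}. The arc gadget adapts Karp's reduction from vertex cover \cite{Karp}.

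Section~\ref{sec:pre} collects background material, and Section~\ref{sec:rates} gives the characterization. Section~\ref{sec:und} contains the undecidability theorem and Section~\ref{sec:cons} its consequences. Proofs are given in the appendices.

\section{Preliminary material}\label{sec:pre}

\noindent\emph{Notations.} We write $[n]=\{1,\dots,n\}$. The all-ones vector is $\one$, its orthogonal complement is $\one^\perp$, and $\bv e_i$ is the $i$-th coordinate vector. The entries of $\bv x$ are $[\bv x]_i$, and $\bv x_S$ is the subvector indexed by $S$. Unless a subscript says otherwise, $\|\cdot\|$ is the $\ell_1$ norm or the norm it induces. The spectral radius is $\rho(\cdot)$, and psd means positive semidefinite. For matrices $M_k$ and a word $\sigma=k_1\cdots k_\ell$ we put $M_\sigma=M_{k_\ell}\cdots M_{k_1}$. The empty word gives the identity.

\subsection{Signed Laplacians and eventual positivity}

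A signed Laplacian is a real $n\times n$ matrix $L$ with $L\one=\bv 0$. For $i\ne j$, the number $-L_{ij}$ is the weight of the link from $j$ to $i$. We call $L$ \emph{cooperative} if all weights are nonnegative, and \emph{weight balanced} if $\one^\top L=\bv 0^\top$.

The matrix $-L$ is EEP if $e^{-Lt}$ is entrywise positive for all large $t$. This holds if and only if $0$ is a simple eigenvalue of $L$ with a positive left eigenvector and all other eigenvalues have positive real part. The digraph is then strongly connected \cite{NT,Fontan}.

A matrix $W$ with unit row and column sums is Eventually Doubly Stochastic (EDS) if its large powers are positive. Equivalently, $1$ is a simple and strictly dominant eigenvalue \cite{Fontan}.

\begin{lemma}\label{lem:frozen}
If $L$ is weight balanced and $L+L^\top$ is psd of corank $1$, then $-DL$ is EEP for every positive diagonal $D$.
\end{lemma}

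\subsection{Products of matrices}

We use the following consequence of the Berger--Wang formula and the nondefectiveness of irreducible families.

\begin{lemma}\label{lem:BW}
(\cite{BW}; see also \cite[Ch.~2]{Jungers}) Suppose that finitely many real matrices have no common invariant subspace other than the trivial ones. If every product of them has spectral radius at most $1$, then their products form a bounded set.
\end{lemma}

\subsection{The Post correspondence problem}

An \emph{instance} consists of five pairs $(\alpha_k,\beta_k)$ of words over $\{1,2\}$. A \emph{solution} is a nonempty word $k_1\cdots k_\ell$ over $[5]$ with $\alpha_{k_1}\cdots\alpha_{k_\ell}=\beta_{k_1}\cdots\beta_{k_\ell}$. Whether an instance has a solution is undecidable \cite{Neary}.

\begin{lemma}\label{lem:pcp}
There are fixed coordinate vectors $\bv v,\bv c\in\mathbb R^9$ with the following property. From an instance one can compute rational $9\times9$ matrices $M_1,\dots,M_7$, with entries in $[-1,1]$, such that:
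\begin{enumerate}
\item $M_7=0$, and $M_\sigma=0$ if $\sigma$ contains the letter $6$ at least three times;
\item $\bv c^\top M_\sigma\bv v=0$ unless $\sigma=6\,\omega\,6$ with $\omega$ a word over $[5]$;
\item for such $\omega$, $\bv c^\top M_{6\omega6}\bv v>0$ if and only if $\omega$ is a solution.
\end{enumerate}
\end{lemma}
Lemmas~\ref{lem:frozen} and~\ref{lem:pcp} are proved in Appendix~\ref{app:A}.

\section{Consensus with time-varying rates}\label{sec:rates}

\subsection{Problem formulation}

Fix a signed Laplacian $L$ with positive diagonal. We consider two protocols.

\begin{enumerate}
\item \textbf{Continuous-time protocol}. Each agent has its own rate:
\begin{equation}\label{eq:ct}
\dot{\bv x}=-D(t)L\bv x,\qquad D(t)={\rm diag}(d_1(t),\dots,d_n(t)).
\end{equation}
The rates are \emph{admissible} if they are measurable and take values in some compact subinterval of $(0,\infty)$.

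\item \textbf{Discrete-time protocol}. Let $W=I-hL$, where $0<hL_{ii}<1$ for all $i$. At time $t$ only the agent $i=\sigma(t)$ moves:
\begin{equation}\label{eq:dt}
[\bv x(t+1)]_i=[W\bv x(t)]_i .
\end{equation}
The schedule $\sigma$ is \emph{admissible} if, for some $T$, every agent moves in every window of $T$ steps.
\end{enumerate}

A protocol achieves consensus if $\bv x(t)$ converges to a multiple of $\one$ for every $\bv x(0)$. As in \cite{Fontan}, a finite family of Laplacians is a \emph{consensus set} if every piecewise constant switching among its members achieves consensus.

\begin{definition}
$L$ is rate-robust if \eqref{eq:ct} achieves consensus for all admissible rates.
\end{definition}

\textbf{Problem of interest}: given $L$, determine whether it is rate-robust.

\subsection{A necessary and sufficient condition}

Let $L$ be weight balanced. The \emph{residual} $\bv r=L\bv x$ then lies in $\one^\perp$. If agent $i$ moves alone until its own residual vanishes, $\bv r$ is replaced by $P_i\bv r$, where
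\begin{equation}\label{eq:P}
P_i=I-\frac{L\bv e_i\bv e_i^\top}{L_{ii}} .
\end{equation}
We say that agent $i$ \emph{relaxes}. The projections $P_i$ are always regarded as maps of $\one^\perp$.

\begin{theorem}\label{thm:char}
Let $L$ be weight balanced with positive diagonal, and let $-L$ be EEP. The following are equivalent:
\begin{enumerate}
\item[(i)] $L$ is rate-robust;
\item[(ii)] every finite family $\{D_1L,\dots,D_mL\}$, with $D_k$ positive diagonal, is a consensus set;
\item[(iii)] \eqref{eq:dt} achieves consensus for every admissible schedule;
\item[(iv)] $\rho(P_\sigma)\le1$ for every word $\sigma$ over $[n]$;
\item[(v)] the products $P_\sigma$ form a bounded set.
\end{enumerate}
If they hold, convergence is exponential, uniformly over all rates in a given compact subinterval of $(0,\infty)$. If they fail, both protocols diverge exponentially for some periodic admissible signal and some initial state.
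\end{theorem}
See Appendix~\ref{app:A} for the proof.

\begin{remark}
The two classical cases are visible in (v). If $L$ is cooperative, the matrices \eqref{eq:P} are column stochastic. If $L$ is symmetric, $P_i$ decreases $\bv r^\top L^\dagger\bv r$ by $[\bv r]_i^2/L_{ii}$, where $L^\dagger$ is the pseudoinverse. A failure thus requires both a negative link and a lack of symmetry.
\end{remark}

\begin{example}\label{ex:tri}
For $\kappa>0$, the Laplacian
\[
L=\begin{bmatrix}1&\kappa&-1-\kappa\\-1-\kappa&1&\kappa\\ \kappa&-1-\kappa&1\end{bmatrix}
\]
is normal, and $L+L^\top$ is psd of corank $1$. For $\bv r=[1,0,-1]^\top$ one finds $P_2P_3P_1\bv r=-(1+\kappa)^3\bv r$. Hence $L$ is not rate-robust, however small $\kappa$ is. This is consistent with the normality condition of \cite{Fontan}, since the modes $DL$ need not be normal.\eop
\end{example}

\section{Undecidability}\label{sec:und}

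\subsection{Main result}

Let $q=140$ and $n=3q=420$. Put $\bv u=\one/q\in\mathbb R^q$ and $\Pi=\bv u\one^\top$. Divide the agents into three groups $X,Y,Z$ of size $q$, and let
\[
L_0=I-B_0,\qquad B_0=\begin{bmatrix}0&0&\Pi\\ \Pi&0&0\\0&\Pi&0\end{bmatrix}.
\]
The Laplacian $L_0$ is cooperative, normal and irreducible.

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there are a signed digraph on $420$ nodes and an algorithm that maps each instance of the Post correspondence problem to a rational Laplacian $L$ on that digraph, such that:
\begin{enumerate}
\item $L$ is weight balanced, $\|L-L_0\|\le\varepsilon$, and $L+L^\top$ is psd of corank $1$;
\item $-DL$ is EEP for every positive diagonal $D$, and $W=I-L/2$ is EDS with diagonal entries in $(0,1)$;
\item $L$ is rate-robust if and only if the instance has no solution.
\end{enumerate}
Consequently each of the conditions (i)--(v) of Theorem~\ref{thm:char} is undecidable for these Laplacians.
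\end{theorem}

The remainder of this section gives the construction and four lemmas about it. They are proved in Appendix~\ref{app:B}, together with the theorem.

We use a small rational $\eta>0$ and put $\nu=\eta^3$. The entries of the $M_k$ are bounded by $1$, so all constants in $O(\cdot)$ are absolute. The lemmas hold for all $\eta$ below an absolute threshold, and one value of $\eta$ serves for every instance.

\subsection{The network}

Split $X$ into fourteen sets $S_1,T_1,\dots,S_7,T_7$ of ten agents each. Define weighted arcs on $X$ as follows.
\begin{itemize}
\item A \emph{light} arc, of weight $\nu$, goes from the $j$-th agent of $S_k$ to the $j$-th agent of $T_k$. These ten arcs form \emph{bundle} $k$.
\item A \emph{heavy} arc, of weight $61\nu$, goes from every agent of $T_k$ to every agent of $S_l$, for all $l\ne k$.
\end{itemize}
Let $U_k$ and $H$ be the weighted adjacency matrices of bundle $k$ and of the heavy arcs, with an arc $i\to j$ in position $(j,i)$. Put $U=\sum_kU_k$ and $N=U+H$. Note that $U_kU_l=0$ for all $k,l$.

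Let $J\in\mathbb R^{10\times9}$ be $I_9$ with the row $-\one^\top$ appended, and let $J^+=(J^\top J)^{-1}J^\top$. Then
\[
\one^\top J=\bv 0^\top,\qquad J^+J=I,\qquad J^+\one=\bv 0 .
\]
Define a linear map $\bth$, a matrix $C$ and a vector $\bv g$ by their action on $\bv b\in\mathbb R^q$:
\begin{align*}
\bth(\bv b)&=(\one^\top\bv b)\,\bv v+\textstyle\sum_{k=1}^7M_kJ^+\bv b_{T_k},\\
(C\bv b)_{S_l}&=J\bth(\bv b),\qquad (C\bv b)_{T_l}=\bv 0\qquad(l\in[7]),\\
\bv g^\top\bv b&=\nu\,(\bv c^\top J^+-\one^\top)\,\bv b_{S_1}.
\end{align*}
In particular $\one^\top C=\bv 0^\top$. Finally, set
\begin{align*}
G&=\Pi+\eta(I-\Pi),\\
F&=\big(\bv u(\one+\bv g)^\top+\eta C\big)(I+U),\\
K&=G^{-1}H-\bv u\bv g^\top(I+U),
\end{align*}
and
\begin{equation}\label{eq:B}
B=\begin{bmatrix}-N&0&G\\F&0&0\\K&G&0\end{bmatrix}.
\end{equation}

The matrix $B$ has zero diagonal. Its column sums are $1$, because $\one^\top G=\one^\top$ and $\one^\top(F+K)=\one^\top(I+N)$. Since $G^{-1}=O(1/\eta)$, we have $B=B_0+O(\eta)$. The eigenvalue $1$ of $B_0$ is simple, so there is a unique $\bpi$ with $B\bpi=\bpi$ and $\one^\top\bpi=n$. It is rational, and $\bpi=\one+O(\eta)$. The Laplacian of Theorem~\ref{thm:main} is
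\begin{equation}\label{eq:L}
L=(I-B)\,{\rm diag}(\bpi).
\end{equation}
For this $L$, \eqref{eq:P} reads
\[
P_i\bv r=\bv r+[\bv r]_i(B\bv e_i-\bv e_i).
\]
In words, a relaxation removes the residual of agent $i$ and distributes it according to column $i$ of $B$.

\subsection{Rounds}

An \emph{$X$-phase} is a finite sequence of relaxations in $X$ that includes every agent of $X$. Repetitions are allowed. The $Y$-phases and $Z$-phases are defined in the same way. A \emph{round} is an $X$-phase followed by a $Z$-phase and then by a $Y$-phase.

An arc $i\to j$ is \emph{cut} by an $X$-phase if $j$ relaxes at some time after the first relaxation of $i$. Let $E$ be the set of cut arcs, $N_E$ its weighted adjacency matrix, and ${\rm wt}(E)$ its total weight. The phase, or its round, \emph{spells} the letter $k$ if $E$ is exactly the union of the six bundles other than $k$.

\begin{lemma}\label{lem:phase}
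Let an $X$-phase start from $\bv r_X=\bv p$, and let $\bv a\in\mathbb R^q$ list the total signed residual removed from each agent.
\begin{enumerate}
\item $\bv a=\bv p-N_E\bv p+O(\nu^2\|\bv p\|)$.
\item If the phase spells $k$, then ${\rm wt}(E)=60\nu$ and $(I+U)\bv a=(I+U_k)\bv p$.
\item If it spells no letter, then ${\rm wt}(E)\ge61\nu$.
\item Every letter is spelled by some phase.
\end{enumerate}
\end{lemma}

Consider a residual $\pm(\bv p,\bv 0,-\bv w)$ with $\one^\top\bv p=\one^\top\bv w=\mu>0$. We call $\mu$ its \emph{amplitude} and $\|\bv p-\mu\bv u\|+\|\bv w-\mu\bv u\|$ its \emph{deviation}. The residual is \emph{synchronized} if its deviation is at most $\eta\mu$.

\begin{lemma}\label{lem:round}
A round maps $(\bv p,\bv 0,-\bv w)$ to $-(\bv p',\bv 0,-\bv w')$. With $\bv b=(I+U)\bv a$ and $\mu'=(\one+\bv g)^\top\bv b$,
\begin{equation}\label{eq:round}
\begin{aligned}
\bv p'&=G\bv w+(\bv b-\bv p)+(\bv g^\top\bv b)\,\bv u,\\
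\bv w'&=\mu'\bv u+\eta^2C\bv b .
\end{aligned}
\end{equation}
If the initial deviation is $O(\eta\mu)$, the new residual is synchronized, and its amplitude is
\begin{equation}\label{eq:amp}
\mu'=\mu\Big(1+\frac{60\nu-{\rm wt}(E)}{q}+O(\nu\eta)\Big).
\end{equation}
\end{lemma}

Thus a round that spells no letter loses a fraction of order $\nu$ of the amplitude. For the other rounds, the sign of the long-run change is decided by the instance.

\begin{lemma}\label{lem:words}
Start from a synchronized residual and apply rounds that all spell letters.
\begin{enumerate}
\item If the instance has no solution, the amplitude is multiplied by at most $1+O(\nu\eta)$, whatever the number of rounds.
\item If it has a solution, the amplitude grows exponentially under some periodic sequence of rounds.
\end{enumerate}
\end{lemma}

\subsection{Arbitrary schedules}

Nothing obliges the agents to act in rounds. However, after a short transient, a departure from this pattern costs a fixed fraction of the residual. This leads to the following bound.

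\begin{lemma}\label{lem:all}
If the instance has no solution, then $\|P_\sigma\|\le2$ on $\one^\perp$ for every word $\sigma$ over $[n]$.
\end{lemma}

\section{Consequences}\label{sec:cons}

\subsection{Common Lyapunov functions}

By Theorem~\ref{thm:char}(iv), a failure of rate-robustness always has a finite witness. Success does not.

\begin{corollary}\label{cor:clf}
Consider the Laplacians of Theorem~\ref{thm:main}.
\begin{enumerate}
\item No algorithm halts exactly on the rate-robust ones.
\item For some rate-robust $L$, no semialgebraic norm of the residual is nonincreasing along all solutions of \eqref{eq:ct} with admissible rates.
\item There is no computable integer-valued $\kappa(L)\ge1$ such that consensus for all rates in $[1,\kappa(L)]$ implies rate-robustness.
\end{enumerate}
\end{corollary}

\begin{remark}
For a rate-robust $L$ and each compact range of rates, a homogeneous polynomial CLF exists \cite{MBC}. Tests like those of \cite{Fontan} therefore remain useful for any given range. What cannot be computed is a range large enough to settle all the others.
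\end{remark}

\subsection{Extension to absolute stability}

Consider the Lur'e system
\begin{equation}\label{eq:lure}
\dot{\bv z}=\mathcal A\bv z+\mathcal B\bv f,\qquad [\bv f]_i=\varphi_i\big(t,[\mathcal C\bv z]_i\big).
\end{equation}
It is \emph{absolutely stable with bound $\gamma$} if all its solutions tend to zero whenever $|\varphi_i(t,y)|\le\gamma|y|$ for all $i,t,y$.

\begin{corollary}\label{cor:lure}
Given rational $\mathcal A,\mathcal B,\mathcal C$ with $\mathcal A$ Hurwitz, it is undecidable whether \eqref{eq:lure} is absolutely stable with every bound $\gamma<1$. This holds with $419$ states and $420$ scalar nonlinearities.
\end{corollary}
Both corollaries are proved in Appendix~\ref{app:C}.

\section{Conclusions}

For weight balanced networks with constant weights, eventual positivity describes consensus completely. It does not carry over the indifference of cooperative networks to the speeds of their agents, and no checkable condition describes exactly when that indifference holds. The difficulty appears arbitrarily close to a cooperative network.

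Our results quantify over all compact ranges of rates, or all sector bounds below a given one. They do not settle decidability for a single prescribed range. They also leave open the case of exactly normal Laplacians and that of a single time-varying rate.

\appendices

\section{Preliminary lemmas and the characterization}\label{app:A}

\prooftx{Lemma~\ref{lem:frozen}}
If $DL\bv x=\lambda\bv x$ with $\bv x\neq\bv 0$, then
\[
\bv x^*(L+L^\top)\bv x=2\,{\rm Re}[\lambda]\,\bv x^*D^{-1}\bv x .
\]
So either ${\rm Re}[\lambda]>0$, or $\bv x$ is a multiple of $\one$ and $\lambda=0$. The left null vector $D^{-1}\one$ is positive, hence not orthogonal to $\one$. The eigenvalue $0$ is therefore simple.\eop

\prooftx{Lemma~\ref{lem:pcp}}
For a word $\omega$ over $[5]$, let $s,t$ be the integers whose ternary expansions are its two concatenations. The digit $0$ is not used, so $s=t$ exactly when the concatenations agree. Let $e=0$ if $\omega$ is empty and $e=1$ otherwise, and put
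\[
\bv y(\omega)=[1,s,t,s^2,st,t^2,e]^\top .
\]
Appending $k$ changes $s$ and $t$ by integer affine maps and sets $e=1$. Hence $\bv y(\omega k)=R_k\bv y(\omega)$ for an integer matrix $R_k$. The number $e-(s-t)^2$ is a linear function of $\bv y(\omega)$, and it is positive exactly for solutions.

Write $\mathbb R^9=\mathbb R\bv v\oplus\mathbb R^7\oplus\mathbb R\bv c$. For $k\le5$, let $M_k$ act as $R_k$ on $\mathbb R^7$ and annihilate $\bv v$ and $\bv c$. Let $M_6$ send $\bv v$ to the vector $\bv y$ of the empty word, send $\mathbb R^7$ to $\mathbb R\bv c$ by the linear function above, and annihilate $\bv c$. Let $M_7=0$. The three properties follow. They persist when all matrices are divided by the largest modulus of an entry.\eop

\prooftx{Theorem~\ref{thm:char}}
Since $L$ has corank $1$, every vector of $\one^\perp$ is a residual. The two protocols give
\begin{align}
\dot{\bv r}&=\textstyle\sum_i\lambda_i(t)(P_i-I)\bv r,\qquad \lambda_i=L_{ii}d_i,\label{eq:rc}\\
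\bv r(t+1)&=Q_{\sigma(t)}\bv r(t),\label{eq:rd}
\end{align}
where $Q_i=(1-hL_{ii})I+hL_{ii}P_i$.

(v) $\Rightarrow$ (i). In the norm $\|\bv r\|_*=\sup_\sigma\|P_\sigma\bv r\|$, every $P_\sigma$ has norm at most $1$. Factor $\exp(-\int\sum_i\lambda_i)$ out of the transition matrix of \eqref{eq:rc} and expand the rest in its Peano--Baker series. This writes the transition matrix as a countable convex combination of the $P_\sigma$. If all $\lambda_i\in[\alpha,\beta]$ with $\alpha>0$, then over a unit time interval the coefficient of a word of length $\ell$ is at least $e^{-n\beta}\alpha^\ell/\ell!$.

In particular $e^{-Lt}$ is such a combination, and it tends to zero on $\one^\perp$. Truncating and renormalizing gives a finite convex combination $R$ of the $P_\sigma$ with $\|R\|_*\le1/2$.

By the lower bound on the coefficients, every unit-time transition matrix equals $\delta R+(1-\delta)R'$, where $\|R'\|_*\le1$ and $\delta>0$ depends only on $L,\alpha,\beta$. Its norm is at most $1-\delta/2$, so $\bv r$ decays exponentially. Since $\dot{\bv x}=-D(t)\bv r$, the state converges to a point of $\ker L$.

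(v) $\Rightarrow$ (iii). Let $\ell$ bound the lengths of the words in $R$. Each of them is a subsequence of any $\ell T$ consecutive steps of an admissible schedule. Expanding the product of the $Q_i$ over these steps again gives $\delta R+(1-\delta)R'$ with a uniform $\delta>0$. We conclude as before.

(i) $\Rightarrow$ (ii) is immediate.

(ii) $\Rightarrow$ (iv). Suppose $\rho(P_\sigma)>1$. The matrix $\exp(-tL(\bv e_i\bv e_i^\top+\delta I))$ is arbitrarily close to $P_i$ if $t$ is taken large and then $\delta>0$ small. Substitute these matrices in $P_\sigma$. This gives a periodic switching among finitely many matrices $D_kL$ whose period map has spectral radius greater than $1$.

(iii) $\Rightarrow$ (iv). Suppose that the period map of every admissible periodic schedule has spectral radius at most $1$. The matrix $Q=Q_n\cdots Q_1$ is invertible, so $I$ is a linear combination of $Q,\dots,Q^n$ by the Cayley--Hamilton theorem.

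For any word $\sigma$ and any $j\ge1$, the product $Q_\sigma^kQ^j$ is an admissible period map. Its trace is therefore at most $n$ in modulus. Hence ${\rm tr}(Q_\sigma^k)$ is bounded in $k$, which implies $\rho(Q_\sigma)\le1$. Since $Q_i^k\to P_i$, (iv) follows.

The last two arguments also prove the assertion on divergence.

(iv) $\Rightarrow$ (v). Let $\mathcal U\subseteq\one^\perp$ be a nonzero common invariant subspace. If $\bv r\in\mathcal U$ and $[\bv r]_i\ne0$, then $L\bv e_i\in\mathcal U$. Repeating this along the links of the strongly connected digraph shows that $\mathcal U$ contains all columns of $L$. So $\mathcal U=\one^\perp$, and Lemma~\ref{lem:BW} applies.\eop

\section{The reduction}\label{app:B}

\prooftx{Lemma~\ref{lem:phase}}
1) Let the phase be $i_1\cdots i_\ell$, and let $[\bta]_j$ be the residual removed at step $j$. Then $\bta=\bta^0-\Psi\bta$, where:
\begin{itemize}
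\item $[\bta^0]_j=[\bv p]_{i_j}$ if step $j$ is the first relaxation of $i_j$, and $[\bta^0]_j=0$ otherwise;
\item $\Psi_{jj'}=N_{i_ji_{j'}}$ if step $j$ is the first relaxation of $i_j$ after step $j'$, and $\Psi_{jj'}=0$ otherwise.
\end{itemize}
Each column of $\Psi$ has at most one nonzero entry per agent. Thus $\|\Psi\|\le\|N\|=O(\nu)$, whatever $\ell$ is. It follows that $\|\bta\|\le2\|\bv p\|$, and we have
\[
\bta=\bta^0-\Psi\bta^0+\Psi^2\bta .
\]
Summing over the steps of each agent turns $\bta$, $\bta^0$ and $\Psi\bta^0$ into $\bv a$, $\bv p$ and $N_E\bv p$.

2) Every nonzero entry of $\Psi$ belongs to a cut arc. Here all cut arcs are light, and no two light arcs are consecutive. So $\Psi^2=0$ and $\bv a=\bv p-(U-U_k)\bv p$ exactly. Multiply by $I+U$ and use $U_kU_l=0$.

3) If $i\to j$ is not cut, the first relaxation of $j$ precedes that of $i$. Hence the uncut arcs contain no cycle. If a heavy arc is cut, the claim is clear, so suppose none is.

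Two light arcs from different bundles lie on a $4$-cycle whose other arcs are heavy. They cannot both be uncut. Therefore $E$ contains six whole bundles. Since the phase spells no letter, $E$ contains at least one more arc.

4) Relax each agent once, in the following order: the sets $S_l$ with $l\ne k$, then $T_k$, then $S_k$, then the sets $T_l$ with $l\ne k$.\eop

\prooftx{Lemma~\ref{lem:round}}
After the $X$-phase the residual is
\[
\big(\bv p-(I+N)\bv a,\ F\bv a,\ -\bv w+K\bv a\big).
\]
There are no links inside $Z$ or inside $Y$. Each of the next two phases therefore empties its group and adds $G$ times its content to the following group. This gives
\[
\bv p'=G\bv w-\bv p+(I+N-GK)\bv a,\qquad \bv w'=GF\bv a .
\]
We have $G\bv u=\bv u$, $GC=\eta C$ and $I+N-GK=(I+\bv u\bv g^\top)(I+U)$. This yields \eqref{eq:round}.

By Lemma~\ref{lem:phase}, $\bv b-\bv p=O(\nu\mu)$, and so $\mu'=\mu+O(\nu\mu)$. Also $G\bv w=\mu\bv u+\eta(\bv w-\mu\bv u)$. The new deviation is thus $O(\eta^2\mu)$, which is at most $\eta\mu'$.

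Finally, Lemma~\ref{lem:phase} gives
\[
\mu'=\mu+(\one^\top U+\bv g^\top-\one^\top N_E)\bv p+O(\nu^2\mu).
\]
Replacing $\bv p$ by $\mu\bv u$ introduces an error $O(\nu\eta\mu)$. Now $\one^\top U\bv u=70\nu/q$, $\bv g^\top\bv u=-10\nu/q$ and $\one^\top N_E\bv u={\rm wt}(E)/q$. This proves \eqref{eq:amp}.\eop

\prooftx{Lemma~\ref{lem:words}}
Number the rounds $t=0,1,\dots$, and let round $t$ spell $k_t$. Use the notation of Lemma~\ref{lem:round} with a subscript $t$, and put $\bth_t=\bth(\bv b_t)$. The residual is synchronized at the start of every round, and $\one^\top\bv b_t\ge\mu_t/2>0$.

By Lemma~\ref{lem:phase}, $\bv b_t=\bv p_t+U_{k_t}\bv p_t$. Hence \eqref{eq:round} gives, for $t\ge2$,
\[
\bv p_t\in\mathbb R\one+\nu C\bv b_{t-2}+U_{k_{t-1}}\bv p_{t-1}.
\]
The last term is supported on $T_{k_{t-1}}$. So the seven subvectors $(\bv p_t)_{S_l}$ are equal, and $J^+$ maps each of them to $\nu\bth_{t-2}$.

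In $\mu_{t+1}=(\one+\bv g)^\top\bv b_t$, the terms $\nu\one^\top(\bv p_t)_{S_{k_t}}$ and $-\nu\one^\top(\bv p_t)_{S_1}$ therefore cancel. This leaves
\begin{equation}\label{eq:mu}
\mu_{t+1}=\mu_t+\nu^2\,\bv c^\top\bth_{t-2},\qquad t\ge2 .
\end{equation}
On the sets $T_l$, the vector $\bv b_t$ equals a constant plus $U_{k_t}\bv p_t+U_{k_{t-1}}\bv p_{t-1}$. Thus, for $t\ge3$,
\begin{equation}\label{eq:theta}
\bth_t=(\one^\top\bv b_t)\bv v+\nu^2M_{k_t}\bth_{t-2}+\nu^2M_{k_{t-1}}\bth_{t-3}.
\end{equation}
Both identities are exact.

1) Write $\bth_t=\bth_t'+\bth_t''$. Here $\bth'_t$ solves \eqref{eq:theta} with zero values at $t=0,1,2$, and $\bth''_t$ solves it without the term in $\bv v$.

By induction, $\bth'_t$ is a nonnegative combination of vectors $M_\sigma\bv v$. Lemma~\ref{lem:pcp} gives $\bv c^\top\bth'_t\le0$.

The three initial values of $\bth''_t$ are $O(\mu_0)$, and $2\nu^2\max_k\|M_k\|\le1/2$. Hence $\sum_t\|\bth''_t\|=O(\mu_0)$.

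Summing \eqref{eq:mu} gives $\mu_t\le\mu_2+O(\nu^2\mu_0)$ for $t\ge2$. By \eqref{eq:amp}, both $\mu_1$ and $\mu_2$ equal $\mu_0(1+O(\nu\eta))$.

2) Let $\omega$ be a solution. Fix one round for each letter. Spell $7$ at odd times, and at even times spell the periodic word $6\,\omega\,6\,\omega\cdots$. Since $M_7=0$, \eqref{eq:theta} becomes
\[
\bth_t=(\one^\top\bv b_t)\bv v+\nu^2M_{k_{t'}}\bth_{t'-2},\qquad t'=2\lfloor t/2\rfloor .
\]
Iterate this relation. By Lemma~\ref{lem:pcp}(1), it terminates after a bounded number of steps. So for large $t$, $\bth_t$ is a sum of terms $\nu^{2|\sigma|}(\one^\top\bv b_s)M_\sigma\bv v$, where $\sigma$ is a block of consecutive letters of the periodic word and $t-s$ is bounded.

Such a term contributes to $\bv c^\top\bth_t$ only if $\sigma=6\,\omega\,6$. Its contribution is then positive, and this happens at least once per period. The amplitude changes by a factor in $[1/2,2]$ per round, so the contribution is at least a fixed positive multiple of $\mu_t$. By \eqref{eq:mu}, $\mu_t$ is eventually nondecreasing and gains a fixed factor greater than $1$ in every period.\eop

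\prooftx{Lemma~\ref{lem:all}}
The unit ball of $\one^\perp$ is the convex hull of the vectors $(\bv e_i-\bv e_j)/2$, $i\ne j$. Start from $\bv r=\bv e_i-\bv e_j$ and apply any word. Let $\bv r^0$ be the trajectory with the same start and the same word, but with $B_0$ in place of $B$.

Call a step \emph{active} if the relaxing agent has a nonzero entry in $\bv r^0$, and \emph{lossy} if it decreases $\|\bv r^0\|$. Under $B_0$, a residual is spread uniformly over the next group in the cyclic order $X\to Y\to Z\to X$. So an active step is lossy exactly when the next group contains an entry of the opposite sign.

\emph{Step 1: the trajectory $\bv r^0$ before the first lossy step.}
Up to sign and cyclic symmetry there are two initial cases.
\begin{itemize}
\item Let $i\in X$ and $j\in Y$. The active steps must be $j$ and then $i$. They lead to $(\bv 0,\bv u,-\bv u)$.
\item Let $i,j\in X$, with $i$ relaxing first. Agent $j$ must wait until $Y$ is empty, and $Z$ must wait for $j$. The active steps are $i$, all of $Y$, and $j$. They lead to $(\bv 0,-\bv u,\bv u)$.
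\end{itemize}

From $\pm(\bv 0,\bv u,-\bv u)$, the next active step must be in $Z$. After it, every step in $X$ is lossy until $Y$ is empty, and every step in $Y$ is lossy until $Z$ is empty. A $Z$-phase therefore takes place, and it ends in a cyclic shift of a state of the same form.

By symmetry, the word continues with phases in the cyclic order $Z,Y,X$, until it ends or a lossy step occurs. Each complete phase has $q$ active steps.

In particular, $\bv r^0$ takes values in a fixed finite set before the first lossy step. Immediately after that step we have $\|\bv r^0\|\le2-c_0$, for an absolute $c_0>0$.

\emph{Step 2: the trajectory $\bv r$ follows $\bv r^0$.}
Consider any sequence of relaxations inside a proper subset $S$ of the agents, starting from a residual $\bv r$. Let $\bv s$ list, for each agent of $S$, the sum of the moduli of the residuals removed from it. Entrywise,
\[
\bv s\le|\bv r_S|+|B_{SS}|\,\bv s .
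\]
The matrix $B_0$ is stochastic and irreducible, so its proper principal submatrices have spectral radius less than $1$. Since $|B|=B_0+O(\eta)$, we get $\|\bv s\|=O(\|\bv r_S\|)$. The whole sequence thus changes $\bv r$ by $O(\|\bv r_S\|)$, whatever its length.

Now suppose that, at some time before the first lossy step and for some $\mu>0$,
\begin{equation}\label{eq:shadow}
\bv r=\mu\,\bv r^0+O(\eta\mu).
\end{equation}
Take for $S$ the set where $\bv r^0$ vanishes. The preceding bound shows that any run of inactive steps preserves \eqref{eq:shadow}, with a larger constant. A single active step does too, because $B=B_0+O(\eta)$.

Hence \eqref{eq:shadow} persists over any stretch with at most $10q$ active steps, up to and including the first lossy step.

\emph{Step 3: the amplitude stays below $1+O(\eta)$.}
Initially \eqref{eq:shadow} holds with $\mu=1$. Unless the word ends or a lossy step occurs first, a $Y$-phase followed by one full round is completed within $8q$ active steps.

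At the end of that $Y$-phase, $\bv r_Y=\bv 0$ exactly. The amplitude is then $1+O(\eta)$ and the deviation is $O(\eta)$. By Lemma~\ref{lem:round}, $\bv r$ is synchronized after the following round and after every later one.

Divide the later rounds into runs that spell letters, separated by rounds that do not. By Lemma~\ref{lem:words}, a run multiplies the amplitude by at most $1+O(\nu\eta)$. By \eqref{eq:amp} and Lemma~\ref{lem:phase}, a separating round multiplies it by at most $1-\nu/(2q)$. The product of these two bounds is less than $1$. So the amplitude never exceeds $1+O(\eta)$.

At the start of each of these rounds, synchronization gives \eqref{eq:shadow} afresh, with $\mu$ the current amplitude. By Steps 1 and 2,
\[
\|\bv r\|\le2+O(\eta)\le4
\]
before the first lossy step, and
\[
\|\bv r\|\le2-c_0+O(\eta)\le2
\]
immediately after it.

\emph{Step 4: induction on the length of $\sigma$.}
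If no step is lossy, then $\|P_\sigma(\bv e_i-\bv e_j)\|\le4$. Otherwise the residual has norm at most $2$ after the first lossy step. The remaining word is shorter, so it multiplies the norm by at most $2$. The same bound follows, and hence $\|P_\sigma\|\le2$.\eop

\prooftx{Theorem~\ref{thm:main}}
Fix a sufficiently small rational $\eta$, depending only on $\varepsilon$. The matrix \eqref{eq:L} is rational and computable from the instance. Its row and column sums vanish, and $L=L_0+O(\eta)$.

In \eqref{eq:B} only $F$ depends on the instance, and $F=\Pi+O(\eta)$ is positive. So is $\bpi$. The signed digraph is therefore the same for all instances.

On $\one^\perp$, the eigenvalues of $L_0+L_0^\top$ are $2$ and $3$, and those of $I-L_0/2$ have modulus $1/2$. Continuity and Lemma~\ref{lem:frozen} give properties 1) and 2).

If the instance has no solution, Lemma~\ref{lem:all} gives condition (v) of Theorem~\ref{thm:char}. If it has one, Lemma~\ref{lem:words} gives a product $P_\sigma$ whose powers grow exponentially, so (iv) fails. This proves 3).\eop

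\section{Consequences}\label{app:C}

\prooftx{Corollary~\ref{cor:clf}}
1) Running such an algorithm in parallel with a search for solutions would decide the Post correspondence problem.

2) Each $P_i$ is a limit of transition matrices of \eqref{eq:rc}. A nonincreasing norm $V$ therefore satisfies $V(P_i\bv r)\le V(\bv r)$ for all $i$ and $\bv r$. These inequalities in turn imply condition (v) of Theorem~\ref{thm:char}.

Enumerate all semialgebraic formulas with real parameters. For each one, Tarski's algorithm \cite{Tarski} decides whether some choice of parameters defines the graph of a norm satisfying these inequalities. If every rate-robust $L$ had such a norm, this search would contradict 1).

3) Suppose that $\kappa(L)$ exists. Search, degree by degree and using \cite{Tarski}, for a positive definite homogeneous polynomial on $\one^\perp$ with negative definite derivative along the $2^n$ residual systems with constant rates in $\{1,\kappa(L)\}$.

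If $L$ is rate-robust, switching among these systems is uniformly exponentially stable by Theorem~\ref{thm:char}. Every uniformly exponentially stable finite family has such a polynomial \cite{MBC}, so the search halts.

Conversely, the derivative is linear in the rates. The polynomial therefore proves exponential decay of the residual, and hence consensus, for all rates in $[1,\kappa(L)]$. Then $L$ is rate-robust by assumption. This contradicts 1).\eop

\prooftx{Corollary~\ref{cor:lure}}
Take $L$ from Theorem~\ref{thm:main}. Let the columns of $\mathcal C$ be a rational basis of $\one^\perp$, and let $\mathcal C^+$ be a rational left inverse. Put $\mathcal B=-\mathcal C^+L$ and $\mathcal A=\mathcal B\mathcal C$. The matrix $\mathcal A$ represents $-L$ on $\one^\perp$, so it is Hurwitz.

Along a solution of \eqref{eq:lure}, $\bv r=\mathcal C\bv z$ satisfies $\dot{\bv r}=-LD(t)\bv r$ with
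\[
d_i=1+[\bv f]_i/[\bv r]_i\in[1-\gamma,1+\gamma],
\]
where we take $d_i=1$ if $[\bv r]_i=0$. If $L$ is rate-robust, \eqref{eq:lure} is thus absolutely stable with every bound $\gamma<1$.

Otherwise some admissible rates cause divergence. After rescaling time, they lie in $[1-\gamma,1]$ for some $\gamma<1$. The choice $\varphi_i(t,y)=(d_i(t)-1)y$ then destabilizes \eqref{eq:lure}.\eop

\end{document}
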